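# A short proof of stable Lagrange dualities for robust conical programming, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Li and Yao characterized two stable Lagrange dualities for a feasible robust conical program by a constraint qualification, with necessity under additional epigraph conditions. We obtain these characterizations from one chain of inequalities between four functions, without using convexity or separation. Sufficiency for both dual problems, and necessity for the optimistic dual, are proved under the original hypotheses. Necessity for the Lagrange dual of the robust counterpart is false as printed, as two examples show. We prove it with one hypothesis amended. The amended hypothesis coincides with the original one when the scalarized constraints are convex and lower semicontinuous.

*2020 Mathematics Subject Classification.* 90C46, 90C17, 49N15.

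*Key words and phrases.* Robust conical programming, stable Lagrange duality, infimal convolution, constraint qualification.

## 1. Introduction

Consider real Hausdorff locally convex spaces $X$ and $Y$, a set $C\subseteq X$, and a convex cone $S\subseteq Y$ with positive dual cone $S^\oplus$. An objective $f:X\to\mathbb R\cup\{+\infty\}$ and constraint maps $g_u:X\to Y\cup\{\infty\}$, indexed by a nonempty uncertainty set $\mathcal U$, determine the robust problem

$$(RP)\qquad \inf\{f(x):\ x\in C,\ g_u(x)\in -S\ \text{ for all }u\in\mathcal U\}.$$

We assume that $f$ is finite at some feasible point. The optimistic dual and the Lagrange dual of this problem are

$$(OLD)\qquad \sup_{\lambda\in S^\oplus}\ \sup_{u\in\mathcal U}\ \inf_{x\in C}\{f(x)+(\lambda g_u)(x)\}$$

and

$$(RLD)\qquad \sup_{\lambda\in S^\oplus}\ \inf_{x\in C}\ \sup_{u\in\mathcal U}\{f(x)+(\lambda g_u)(x)\}.$$

A duality is called stable if the primal and dual values agree after every continuous linear perturbation of $f$.

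Jeyakumar and Li [5] characterized stable duality for convex programs without uncertainty. For robust problems with convex data, not necessarily lower semicontinuous (lsc), Fang, Li and Yao introduced a constraint qualification $(CQ)$. Their main theorem [3, Theorem 4.2] makes three assertions:

1. $(CQ)$ implies stable duality for $(OLD)$, which implies stable duality for $(RLD)$.
2. Under an epigraph sum condition, stable duality for $(OLD)$ implies $(CQ)$.
3. Under a second sum condition and a condition on closed convex hulls, stable duality for $(RLD)$ implies $(CQ)$.

Their proof first establishes one inclusion in $(CQ)$ by means of biconjugates, lsc hulls and an auxiliary feasible set. It then treats the three assertions separately, with an $\epsilon$-argument for each converse.

The purpose of this note is to replace these steps by one observation. There are four functions $P\le R\le O\le Q$ on $X^*$ such that the two stable dualities and $(CQ)$ read $P=R$, $P=O$ and $P=Q$. The converses follow as soon as $O=Q$ or $R=Q$. This gives assertions 1 and 2 exactly as stated, even for nonconvex data.

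Assertion 3 cannot be proved as printed, because it is false (Examples 4.5 and 4.6). Its proof in [3] applies a formula for the conjugate of a supremum that can fail without lower semicontinuity. We prove assertion 3 with the hull condition replaced by the inclusion that [3] derives from it. This covers the printed assertion whenever that formula is valid, in particular when the functions $\lambda g_u$ are convex and lsc. Remark 4.4(b) identifies exactly what is missing in general.

The ingredients are known. Dinh, Goberna, López and Volle [2, (3.3)–(3.6)] express duality for the optimistic dual as an equality of two functions on $X^*$, without convexity. Borwein, Burachik and Yao [1] treat zero duality gaps for sums through the corresponding identity for infimal convolutions. The inequality $O\le Q$ is a form of the comparison between Lagrange and Fenchel–Lagrange duals (cf. [7]), and the individual links of our chain also occur in [3, (4.4), (4.11), (4.12)]. Our contribution is to derive the converses directly from the chain, and to correct assertion 3.

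Section 2 fixes notation and proves an elementary lemma. Section 3 establishes the chain and compares the original and amended hypotheses. The theorem and the counterexamples are in Section 4.

## 2. Notation and preliminaries

The dual $X^*$ carries the weak\* topology, and $\operatorname{cl}\operatorname{co}$ denotes the closed convex hull in $X^*\times\mathbb R$. The indicator $\delta_Z$ equals $0$ on $Z$ and $+\infty$ elsewhere. A function $\varphi$ is proper if it never equals $-\infty$ and $\operatorname{dom}\varphi:=\{x:\varphi(x)<+\infty\}$ is nonempty. Its epigraph and conjugate are

$$\operatorname{epi}\varphi:=\{(x,r)\in X\times\mathbb R:\varphi(x)\le r\},\qquad \varphi^*(p):=\sup_{x\in X}\{\langle p,x\rangle-\varphi(x)\}.$$

The same notation applies to functions on $X^*$, whose conjugates are defined on $X$. Both operations reverse order, and the conjugate of a proper function never equals $-\infty$. For $a,b:X^*\to\mathbb R\cup\{+\infty\}$, the infimal convolution is

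$$(a\,\Box\, b)(p):=\inf_{q\in X^*}\{a(q)+b(p-q)\}.$$

**Lemma 2.1.** *If $\varphi,\psi$ are proper functions on $X$, then $(\varphi+\psi)^*\le\varphi^*\Box\,\psi^*$. Equality holds if $\operatorname{epi}(\varphi+\psi)^*\subseteq\operatorname{epi}\varphi^*+\operatorname{epi}\psi^*$.*

*Proof.* For all $x\in X$ and $p,q\in X^*$,

$$\langle p,x\rangle-\varphi(x)-\psi(x)\le\varphi^*(q)+\psi^*(p-q).$$

Taking the supremum over $x$ and the infimum over $q$ gives the inequality. Under the inclusion, every real $r\ge(\varphi+\psi)^*(p)$ satisfies $r\ge\varphi^*(q)+\psi^*(p-q)$ for some $q$, which gives the reverse inequality. ∎

We also recall the Fenchel–Moreau theorem [8, Theorem 2.3.3]: a proper lsc convex function $k$ on a Hausdorff locally convex space satisfies $k^{**}=k$. The same identity is trivial for $k\equiv+\infty$. This theorem serves only to compare hypotheses in Proposition 3.3 and is not used in the proof of Theorem 4.2.

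## 3. The constraint qualification and a chain of inequalities

From now on, $u$ ranges over $\mathcal U$ and $\lambda$ ranges over

$$S^\oplus=\{\lambda\in Y^*:\langle\lambda,y\rangle\ge0\text{ for all }y\in S\}.$$

As in [3], $(\lambda g_u)(x)$ means $\langle\lambda,g_u(x)\rangle$ if $g_u(x)\in Y$, and $+\infty$ otherwise. Let $A$ be the feasible set of $(RP)$, so that the standing assumption is $A\cap\operatorname{dom}f\ne\emptyset$. Put

$$F:=f+\delta_C,\qquad h_\lambda:=\sup_u\lambda g_u,\qquad g^\Diamond:=\inf_{\lambda,u}(\lambda g_u)^*.$$

Since $h_\lambda\le0$ on $A$, we have

$$F+\lambda g_u\le F+h_\lambda\le f+\delta_A.\tag{3.1}$$

Moreover, $F$, $\lambda g_u$ and $h_\lambda$ are proper, and $g^\Diamond\ge\langle\cdot,x_0\rangle>-\infty$ for any $x_0\in A$. All infimal convolutions below are therefore well defined.

**Definition 3.1** ([3, Definition 3.2]). Condition $(CQ)$ is the equality

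$$\operatorname{epi}(f+\delta_A)^*=\operatorname{epi}(F^*\Box\, g^\Diamond).$$

The next proposition places two further functions between those appearing in $(CQ)$.

**Proposition 3.2.** *The functions*

$$P:=(f+\delta_A)^*,\quad R:=\inf_\lambda(F+h_\lambda)^*,\quad O:=\inf_{\lambda,u}(F+\lambda g_u)^*,\quad Q:=F^*\Box\, g^\Diamond$$

*satisfy*

$$P\ \le\ R\ \le\ O\ \le\ \inf_{\lambda,u}\big(F^*\Box\,(\lambda g_u)^*\big)\ =\ Q.\tag{3.2}$$

*Proof.* Conjugating (3.1) gives the first two inequalities, and Lemma 2.1 gives the third. The equality is an interchange of two infima. ∎

For the converse concerning $(RLD)$, condition (4.7) of [3] is

$$K_\lambda:=\operatorname{cl}\operatorname{co}\bigcup_u\operatorname{epi}(\lambda g_u)^*\ \subseteq\ \operatorname{epi}g^\Diamond\quad\text{for all }\lambda.\tag{3.3}$$

It is used there only to deduce, by identifying $K_\lambda$ with $\operatorname{epi}h_\lambda^*$, that

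$$\operatorname{epi}h_\lambda^*\subseteq\operatorname{epi}g^\Diamond,\quad\text{that is,}\quad g^\Diamond\le h_\lambda^*,\quad\text{for all }\lambda.\tag{3.4}$$

We shall work with (3.4). The following proposition says when the identification is valid. It is essentially [6, Lemma 3.1], and a version of (3.5) for lsc hulls appears in [4]. We include a proof for completeness.

**Proposition 3.3.** *For a given $\lambda$, the equality $K_\lambda=\operatorname{epi}h_\lambda^*$ holds if and only if*

$$h_\lambda^{**}=\sup_u(\lambda g_u)^{**}.\tag{3.5}$$

*In particular, it holds if every $\lambda g_u$ is convex and lsc, or if $\mathcal U$ is a singleton.*

*Proof.* The closed convex set $\operatorname{epi}h_\lambda^*$ contains each $\operatorname{epi}(\lambda g_u)^*$, and hence contains $K_\lambda$. The set $K_\lambda$ is closed, convex and stable under upward translation. It is therefore the epigraph of a lsc convex function $k\ge h_\lambda^*>-\infty$. A continuous linear functional has the same supremum on a set as on its closed convex hull, so

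$$k^*(x)=\sup_{(p,r)\in K_\lambda}\{\langle p,x\rangle-r\}=\sup_u(\lambda g_u)^{**}(x).$$

By the Fenchel–Moreau theorem on $X^*$, the functions $k$ and $h_\lambda^*$ agree exactly when their conjugates agree, which is (3.5).

If every $\lambda g_u$ is convex and lsc, then so is $h_\lambda$, and both sides of (3.5) equal $h_\lambda$. For a singleton $\mathcal U$, (3.5) is trivial. ∎

## 4. Stable Lagrange dualities

For $p\in X^*$, let $(RP)_p$, $(OLD)_p$ and $(RLD)_p$ be the problems of Section 1 with $f-\langle p,\cdot\rangle$ in place of $f$. Write $v(\cdot)$ for the optimal value. The definition of the conjugate gives

$$v((RP)_p)=-P(p),\qquad v((RLD)_p)=-R(p),\qquad v((OLD)_p)=-O(p).\tag{4.1}$$

**Definition 4.1.** *Stable Lagrange duality* holds for $(OLD)$ if $v((RP)_p)=v((OLD)_p)$ for all $p\in X^*$. It holds for $(RLD)$ if $v((RP)_p)=v((RLD)_p)$ for all $p\in X^*$.

The following is [3, Theorem 4.2], with (3.4) in place of (3.3) and with no convexity required of $f$, $C$, $\mathcal U$ or $g_u$. Conditions (4.2) and (4.3) are conditions (4.6) and (4.8) of [3].

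**Theorem 4.2.** *Assume that $A\cap\operatorname{dom}f\neq\emptyset$. The statements*

(i) *$(CQ)$ holds,*

(ii) *stable Lagrange duality holds for $(OLD)$,*

(iii) *stable Lagrange duality holds for $(RLD)$*

*satisfy* (i)⇒(ii)⇒(iii). *Statements* (i) *and* (ii) *are equivalent provided that*

$$\operatorname{epi}(F+\lambda g_u)^*\subseteq\operatorname{epi}F^*+\operatorname{epi}(\lambda g_u)^*\quad\text{for all }\lambda,u.\tag{4.2}$$

*All three statements are equivalent provided that* (3.4) *holds and*

$$\operatorname{epi}(F+h_\lambda)^*\subseteq\operatorname{epi}F^*+\operatorname{epi}h_\lambda^*\quad\text{for all }\lambda.\tag{4.3}$$

*Proof.* By Definition 3.1 and (4.1), statements (i), (ii) and (iii) mean $P=Q$, $P=O$ and $P=R$, respectively. Thus (3.2) gives (i)⇒(ii)⇒(iii).

Under (4.2), Lemma 2.1 makes the third inequality of (3.2) an equality. Hence $O=Q$, and (i)⇔(ii).

Under (4.3) and (3.4), Lemma 2.1 gives, for every $\lambda$,

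$$(F+h_\lambda)^*=F^*\Box\, h_\lambda^*\ \ge\ F^*\Box\, g^\Diamond=Q.$$

Hence $R\ge Q$, so $R=O=Q$ by (3.2), and the three statements coincide. ∎

The last assertion can now be stated with the original hull condition.

**Corollary 4.3.** *Suppose that* (3.5) *holds for all $\lambda$, as it does when all $\lambda g_u$ are convex and lsc or when $\mathcal U$ is a singleton. Then, under* (3.3) *and* (4.3), *statements* (i), (ii) *and* (iii) *are equivalent.*

*Proof.* By Proposition 3.3, conditions (3.3) and (3.4) are the same, so Theorem 4.2 applies. ∎

**Remark 4.4.** (a) The inclusion $\operatorname{epi}Q\subseteq\operatorname{epi}P$, obtained by biconjugation in [3, Proposition 3.3(i)], is just the comparison of the two ends of (3.2). The proof above also shows that $O=Q$ and $R=O=Q$ hold under the respective hypotheses even when there is a duality gap.

(b) The proof uses (3.4) only through its consequence

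$$F^*\Box\, g^\Diamond\le F^*\Box\, h_\lambda^*\quad\text{for all }\lambda.\tag{4.4}$$

Conversely, (i) implies (4.4), because then $Q=P\le(F+h_\lambda)^*\le F^*\Box\, h_\lambda^*$. Thus, under (4.3), statement (i) holds if and only if both (iii) and (4.4) hold. When $f=0$ and $C=X$, we have $F^*=\delta_{\{0\}}$ and (4.4) is exactly (3.4). In that case the amended hypothesis is necessary for $(CQ)$.

It remains to show that (3.3), (4.3) and (iii) do not imply (i), even for convex data. In both examples below,

$$Y=\mathbb R,\qquad S=[0,+\infty),\qquad C=X,\qquad f=0.$$

Then $F^*=\delta_{\{0\}}$, so (4.2) and (4.3) hold, and

$$P=\delta_A^*,\qquad R=\inf_{\lambda\ge0}h_\lambda^*,\qquad O=Q=g^\Diamond.$$

Also, $\operatorname{epi}g^\Diamond$ contains every $\operatorname{epi}(\lambda g_u)^*$. Hence (3.3) holds whenever $g^\Diamond$ is convex and lsc.

**Example 4.5.** Take $X=\mathbb R^2$, $\mathcal U=(0,1]$ and $g_u=\delta_{D_u}$, where

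$$D_u:=\{(0,0)\}\cup\{(s,t):0<s<1,\ 0<t<us\}.$$

This is the open triangle with vertices $(0,0)$, $(1,0)$, $(1,u)$, together with its first vertex. It is convex, so $g_u$ is proper and convex.

We have $\lambda g_u=\delta_{D_u}$ for all $\lambda\ge0$, and $A=\bigcap_uD_u=\{(0,0)\}$. Therefore $h_\lambda=\delta_A$ and $P=R=0$, so (iii) holds. On the other hand,

$$(\lambda g_u)^*(a,b)=\max\{0,a,a+ub\},\qquad g^\Diamond(a,b)=\max\{0,a\}.$$

The function $g^\Diamond$ is convex and continuous, so (3.3) holds. But $Q(1,0)=1\ne0=P(1,0)$, so (i) fails.

In infinite dimensions the same failure occurs with real-valued constraints and a compact uncertainty set.

**Example 4.6.** Let $X$ be an infinite-dimensional normed space. Choose a discontinuous linear functional $\ell$ on $X$ and a nonzero $q\in X^*$. Take $\mathcal U=[-1,1]$ and the convex functions

$$g_u(x):=|\ell(x)+u\langle q,x\rangle|.$$

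The functional $\ell+uq$ is discontinuous, so its kernel is dense. If $(\lambda g_u)^*(p)<+\infty$, then $p$ is bounded above on this kernel, hence vanishes on it, and so $p=0$. Since $(\lambda g_u)^*(0)=0$, we get $(\lambda g_u)^*=\delta_{\{0\}}$ for all $\lambda,u$. Thus $Q=g^\Diamond=\delta_{\{0\}}$, and (3.3) holds.

Next, $h_\lambda=\lambda(|\ell|+|q|)$ and $A=\ker\ell\cap\ker q$. A linear functional vanishing on $A$ is a linear combination of $\ell$ and $q$, and it is continuous only if it is a multiple of $q$. Hence $P=\delta_{\mathbb Rq}\ne Q$, so (i) fails. Finally, $h_{|t|}^*(tq)=0$ for every $t\in\mathbb R$. This gives $R\le P$, so (iii) holds by (3.2).

## References

[1] J. M. Borwein, R. S. Burachik and L. Yao, *Conditions for zero duality gap in convex programming*, arXiv:1211.4953.

[2] N. Dinh, M. A. Goberna, M. A. López and M. Volle, *Characterizations of robust and stable duality for linearly perturbed uncertain optimization problems*, arXiv:1803.04673.

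[3] D. H. Fang, C. Li and J.-C. Yao, *Stable Lagrange dualities for robust conical programming*, J. Nonlinear Convex Anal. **16** (2015), 2141–2158.

[4] A. Hantoute, M. A. López and C. Zălinescu, *Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions*, SIAM J. Optim. **19** (2008), 863–882.

[5] V. Jeyakumar and G. Y. Li, *Stable zero duality gaps in convex programming: Complete dual characterizations with applications to semidefinite programs*, J. Math. Anal. Appl. **360** (2009), 156–167.

[6] P. Pérez-Aros, *Formulae for the conjugate and the subdifferential of the supremum function*, arXiv:1712.09318.

[7] G. Wanka and R. I. Boţ, *On the relations between different dual problems in convex mathematical programming*, in: Operations Research Proceedings 2001, Springer, Berlin, 2002, 255–262.

[8] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, New Jersey, 2002.
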